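\documentclass[11pt]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Per}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\off}{\mathrm{off}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title[The Cost of Delayed Activation]{The Cost of Delayed Activation and the Supercooled Stefan Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the on/off control problem of Bayer, Tempone and Wilkosz, in which a plant gives service only after an uninterrupted warm-up of length $\tau$, each switch costs $c$, and unmet demand costs more than running. We ask how much these frictions add to the optimal cost. When service is required while a Brownian motion is positive, we find the value up to an error independent of the horizon. The plant costs as much as a frictionless one serving a half-line enlarged by a width $\lambda$, which is read off from one solution of the supercooled Stefan problem. For $c=0$ the width is $\sqrt{\tau/t_*}$, where $t_*$ is the blow-up time of that solution. For uniformly elliptic diffusions with Lipschitz coefficients and uniformly Lipschitz service regions, in any dimension, the additional cost as $\tau,c\to0$ is asymptotic to $\lambda$ times the running cost times a weighted perimeter of the region. If $c/\tau$ is fixed and positive, this is attained by a rule that aborts the warm-up on the freezing front, and forbidding aborts strictly increases the leading constant.
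\end{abstract}

\maketitle

\section{Introduction}

A large air-conditioning plant consumes energy for some time before it delivers any cooling. Its operator must therefore start it before knowing whether it will be needed, and may keep it running after the need has passed. The resulting expense is what a faster plant would save, so it is natural to ask how large it is and what it depends on.

Bayer, Tempone and Wilkosz \cite{btw} model the environment by an uncontrolled diffusion $X$. Service is required while $X$ lies in a set $\F$, and the operator pays
\begin{itemize}
\item $C_1$ per unit of time while the plant is on,
\item $C_2$ per unit of time while required service is not delivered,
\item $c$ for every switch.
\end{itemize}
Service is delivered once the plant has been on for a time $\tau$ without interruption. A warm-up may be aborted at any moment, and all progress is then lost. We assume $C_2>C_1$, since otherwise the plant is not worth starting. Without delay and switching cost it would run exactly when $X\in\F$, at the expected cost
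\[
V_0=C_1\int_0^T\PP(X_t\in\F)\,dt .
\]
This paper determines the leading term of the difference between the optimal cost $V$ and $V_0$.

The difficulty comes from the right to abort. The level at which a warm-up should be abandoned depends on the time already invested, so the unknown is a curve. The value of abandoning depends in turn on the right to start again. We find that the curve is the front of a freezing supercooled liquid. The remaining warm-up time serves as time, the marginal value of progress as the degree of supercooling, and $C_1$ as the latent heat. Such fronts can reach infinite speed in finite time. Here the blow-up has a meaning for the control problem: it corresponds to $c=0$.

In \cite{btw} it is proved that restricting the switches to finer and finer grids recovers $V$, and policies are computed by regression. In the theory of investment lags and delayed impulse control \cite{barilan,bruder,oksendal}, an order is executed once it has been placed. Gauthier and Morellec \cite{gauthier} value the option to abandon an investment during its implementation delay under several exercise policies. Perninge \cite{perninge} proves existence of optimal switching controls with random lags and an elapsed-time state. Expansions in a small fixed cost without delay appear in Dixit \cite{dixit}. We borrow the strategy of solving a local Brownian problem and using its solution as a corrector from work on small transaction costs \cite{altarovici,cai}. The appearance of a perimeter parallels the short-time behaviour of heat content \cite{miranda}.

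The passage from optimal stopping to a Stefan problem by differentiation in time is classical \cite{moerbeke}, and Kim and Kim \cite{kim} obtain supercooled solutions from optimal Brownian transport. Blow-up in the supercooled problem goes back to Sherman \cite{sherman} and is analysed in \cite{fpho,herrero,dns,munoz}. The twice-integrated temperature that we use, and its connection with blow-up, come from this literature, in particular \cite{fpho}. We know of no earlier work that connects this blow-up with delayed switching, or that gives the leading-order cost of an abortable warm-up.

Our results are the following. First, when $X$ is a Brownian motion and $\F=(0,\infty)$, we prove for all $T$, $\tau>0$ and $c\ge0$ that
\[
\Bigl|V-C_1\int_0^T\PP(X_t>-\lambda)\,dt\Bigr|\le C_2\tau+3c .
\]
For a given ratio $C_2/C_1$, a single solution of the Stefan problem gives the width $\lambda$ for all $\tau$ and $c$. Second, for uniformly elliptic diffusions with Lipschitz coefficients and sets $\F\subset\R^d$ with uniformly Lipschitz boundary, we prove
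\[
V=V_0+C_1\lambda\,\Per+o\bigl(\sqrt{\tau+c}\bigr)
\]
as $\tau$ and $c$ tend to zero at any relative speed. Here $\lambda$ is the same width, which is of order $\sqrt{\tau+c}$. The factor $\Per$ is the area of $\partial\F$ weighted by the occupation density and the normal volatility of $X$. Third, for fixed $c/\tau>0$ we give a threshold rule that attains the expansion, and we compute the strictly larger constant for a warm-up that cannot be aborted. Finally, we bound $\lambda$ by explicit Gaussian expressions. For the ratio $C_2/C_1=100$ of \cite{btw} and $c=0$ they give $2.66\sqrt\tau<\lambda<2.76\sqrt\tau$.

Section 2 fixes the model and the assumptions. Section 3 constructs the switching rule from the Stefan problem and treats the Brownian case. Section 4 proves the general expansion, and Section 5 contains explicit bounds and examples. The local existence theory for the Stefan problem is in the appendix.

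\section{Weak Formulation and Standing Assumptions}

Fix $T>0$ and $x_0\in\R^d$. The environment solves
\[
dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad X_0=x_0 .
\]
As in \cite{btw}, the coefficients are Borel, and they are Lipschitz and of linear growth in $x$, uniformly in $t$. We assume in addition that $a=\sigma\sigma^\top$ is uniformly elliptic, meaning that its eigenvalues lie in a fixed compact subset of $(0,\infty)$. The letters $K$ and $\delta$ denote positive constants that may change from line to line.

The law of $X$ is unchanged if $\sigma$ is replaced by the bounded Lipschitz matrix $a^{1/2}$. By \cite[Theorem 1.2]{mpz}, $X_t$ therefore has a positive density $p(t,x)$, continuous in $x$, with
\begin{equation}\label{eq:density}
p(t,x)\le Kt^{-d/2}e^{-\delta|x-\theta_t|^2/t},\qquad 0<t\le T,
\end{equation}
where $\theta$ is a bounded deterministic curve.

The set $\F$ is open, and its boundary is nonempty and uniformly Lipschitz. That is, in a ball of fixed radius around each boundary point and in suitable orthonormal coordinates, $\F$ is the region above the graph of a function with a fixed Lipschitz constant. Half-spaces and sets with compact Lipschitz boundary qualify. Let $\nu$ be the surface measure on $\partial\F$ and $n$ the inner unit normal. Then
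\begin{equation}\label{eq:area}
\begin{aligned}
\nu(B(x,r))&\ge\delta r^{d-1} &&(x\in\partial\F,\ r\le1),\\
\nu(B(x,r))&\le K(r^{d-1}+r^d) &&(x\in\R^d,\ r>0).
\end{aligned}
\end{equation}
Summing over shells of width $\sqrt t$ gives
\begin{equation}\label{eq:shell}
\sup_{x'\in\R^d}\int t^{-d/2}e^{-\delta|x-x'|^2/t}\,\nu(dx)\le Kt^{-1/2},\qquad 0<t\le T.
\end{equation}
Hence the weighted perimeter
\[
\Per=\int_0^T\!\!\int_{\partial\F}\sigma_n(t,x)\,p(t,x)\,\nu(dx)\,dt,
\qquad \sigma_n=(n\cdot an)^{1/2},
\]
is finite and positive.

An admissible system consists of a filtered probability space satisfying the usual conditions, a Brownian motion $W$ of that filtration, the solution $X$, and an adapted control $\alpha$ with values in $\{0,1\}$. The control is left continuous with right limits, so each path has finitely many switches, and $\alpha_0=0$. The clock is
\[
\zeta_t=t-\sup\{u\le t:\alpha_u=0\}.
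\]
For $\tau>0$ and $c\ge0$ the cost is
\[
J(\alpha)=\E\Bigl[\int_0^T\bigl(C_1\alpha_t+C_2\one_\F(X_t)\one_{\{\zeta_t<\tau\}}\bigr)dt+c\sum_{0\le t<T}|\alpha_{t+}-\alpha_t|\Bigr],
\]
and $V$ is its infimum over admissible systems. A different initial clock changes $V$ by at most $C_2\tau+c$, as one sees by using the same control on $(0,T]$.

Throughout, $C_2>C_1>0$, and we put
\[
R=C_2/C_1,\qquad \gamma=2c/C_1,\qquad \rho=\gamma/\tau .
\]
It is convenient to charge both switches of an on-period at its start. With $N$ the number of starts, let
\[
j(\alpha)=\E\Bigl[\int_0^T\bigl(\alpha_t+R\one_\F(X_t)\one_{\{\zeta_t<\tau\}}\bigr)dt+\gamma N\Bigr],
\]
and write $U(\tau,\gamma)=\inf j$ and $U_0=V_0/C_1$. There are $2N$ or $2N-1$ switches, so
\begin{equation}\label{eq:Jj}
C_1j(\alpha)-c\le J(\alpha)\le C_1j(\alpha).
\end{equation}
The function $U$ is nondecreasing in both arguments. The two frictions can also be exchanged for each other.

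\begin{lemma}\label{lem:trade}
For $\tau,\eta>0$ and $\gamma\ge0$,
\[
U(\tau,\gamma+\eta)\le U(\tau+\eta,\gamma)\le U(\tau,\gamma+R\eta).
\]
\end{lemma}

\begin{proof}
Given $\alpha$, the control $\alpha'=\one_{\{\zeta>\eta\}}$ has clock $(\zeta-\eta)_+$. With delay $\tau$ it delivers the same service as $\alpha$ does with delay $\tau+\eta$. Each of its on-periods is shorter by $\eta$ than the corresponding on-period of $\alpha$. This proves the first inequality. The second holds because lengthening the delay by $\eta$ removes at most $\eta$ units of service time from each on-period.
\end{proof}

\section{Stefan-Based Switching Rule}

\subsection{The freezing problem}

Consider a front $s(t)$ and a function $v(t,y)$ with
\begin{equation}\label{eq:stefan}
\begin{aligned}
&v_t=\tfrac12v_{yy}\quad\text{for }y>s(t),\\
&v(t,s(t))=0,\qquad s'(t)=\tfrac12v_y(t,s(t)+),\\
&s(0)=-1,\qquad v(0,y)=R\one_{\{y>0\}} .
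\end{aligned}
\end{equation}
This is the supercooled Stefan problem, with temperature $-v$. In a classical solution $s$ is $C^1$, the function $v$ is bounded and attains its initial datum away from $y=0$, and $v$ and $v_y$ are continuous up to the front. We extend $v$ by zero to $y\le s(t)$.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $g(t,y)=t^{-1/2}\varphi(y/\sqrt t)$.

\begin{proposition}\label{prop:local}
Problem \eqref{eq:stefan} has a unique classical solution on a maximal interval $[0,t_*)$. If $t_*<\infty$, then $s'$ is unbounded. For $0<t<t_*$ and $y\in\R$,
\begin{equation}\label{eq:rep}
v(t,y)=R\Phi(y/\sqrt t)-\int_0^tg(t-u,y-s(u))\,s'(u)\,du .
\end{equation}
\end{proposition}

\begin{proof}
This follows from the integral equation method of \cite[Chapter 8]{friedman}. The details are in Appendix \ref{app}.
\end{proof}

The control problem involves the twice-integrated function
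\[
w(t,y)=2\int_{-\infty}^y(y-x)\bigl(\one_{\{x>s(t)\}}-v(t,x)\bigr)dx .
\]
It vanishes for $y\le s(t)$ and satisfies
\begin{equation}\label{eq:w}
\tfrac12w_{yy}=\one_{\{y>s(t)\}}-v,\qquad w_t=-v,\qquad w(0,y)=(y+1)_+^2-Ry_+^2 .
\end{equation}
To check the middle identity, note that \eqref{eq:rep} gives $v_t-\frac12v_{yy}=\partial_t\one_{\{y>s(t)\}}$ in the sense of distributions. Thus $(w_t+v)_{yy}=0$, and $w_t+v$ vanishes far to the left.

\begin{proposition}\label{prop:gamma}
The front $s$ is nondecreasing. For $t<t_*$, the function $w(t,\cdot)$ has a unique maximizer $m(t)>s(t)$, it is nondecreasing on $(-\infty,m(t)]$, and $v(t,\cdot)>1$ on $[m(t),\infty)$. The maximum $\Gamma(t)=w(t,m(t))$ is continuous and positive, with
\[
\Gamma(0)=\frac R{R-1},\qquad -R\le\Gamma'\le-1 .
\]
Moreover, $t_*<\infty$ and $\Gamma(t)\to0$ as $t\uparrow t_*$.
\end{proposition}

\begin{proof}
The maximum principle gives $v\ge0$, hence $s'\ge0$. By \eqref{eq:rep},
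\begin{equation}\label{eq:vbound}
0\le v(t,y)\le R\Phi(y/\sqrt t),\qquad \lim_{y\to\infty}v(t,y)=R .
\end{equation}
Apply the strong maximum principle to $v(t,y+h)-v(t,y)$ on $\{y>s(t)\}$, for $h>0$. It shows that $v(t,\cdot)$ is strictly increasing there when $t>0$. So $w_y(t,\cdot)$ starts from zero at $s(t)$, increases while $v<1$, and then decreases to $-\infty$. It has exactly one zero $m(t)>s(t)$, and $v(t,m(t))>1$. At $t=0$ we have $m=1/(R-1)$ and $\Gamma=R/(R-1)$.

Since $|w_t|\le R$, the function $\Gamma$ is continuous. Since $w_{yy}(t,m(t))<0$, the implicit function theorem gives $\Gamma'(t)=-v(t,m(t))\in[-R,-1]$ for $t>0$. As $\Gamma$ is positive, $t_*$ is finite.

Suppose now that $\Gamma\ge\Gamma_0>0$ on $[0,t_*)$. We show that $s'$ is bounded, which contradicts Proposition \ref{prop:local}. From $w(0,m(t))\ge\Gamma(t)>0$ we get $m(t)<1/(\sqrt R-1)$. Hence
\[
m(t)-s(t)\le L:=\sqrt R/(\sqrt R-1).
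\]
Fix $h\in(0,1)$ with $2hL(1+L)<\Gamma_0$. If $v(t,s(t)+h)>1-h$, the monotonicity of $v$ gives $w_y\le2h+2hL$ on $[s(t),m(t)]$, and so $\Gamma(t)<\Gamma_0$. Therefore
\[
v(t,s(t)+h)\le1-h\qquad\text{for all }t<t_* .
\]
Let $t_1\in(0,t_*)$ be a time at which $r:=s'(t_1)=\max_{[0,t_1]}s'>0$. The line $l(t)=s(t_1)-r(t_1-t)$ satisfies $l\le s$ on $[0,t_1]$. The travelling wave
\[
\bar v(t,y)=\vartheta\bigl(1-e^{-2r(y-l(t))}\bigr),\qquad \vartheta=\frac{1-h}{1-e^{-2rh}},
\]
solves the heat equation. It dominates $v$ on both sides of the strip $s(t)\le y\le s(t)+h$, $0\le t\le t_1$, and also on its base, where $v=0$. Thus $v\le\bar v$ in the strip. Both functions vanish at $(t_1,s(t_1))$, and comparing their slopes there gives $2r\le2r\vartheta$. Hence $\vartheta\ge1$, that is, $r\le\log(1/h)/(2h)$. This bounds $s'$.
\end{proof}

Put $\Gamma(t_*)=0$. Then $\Gamma(t)/t$ is a decreasing homeomorphism of $(0,t_*]$ onto $[0,\infty)$. For $\rho\ge0$ define $t_\rho$, $\kappa$ and $\lambda$ by
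\begin{equation}\label{eq:lambda}
\Gamma(t_\rho)=\rho\,t_\rho,\qquad \kappa(\rho)=t_\rho^{-1/2},\qquad \lambda(\tau,\gamma)=\kappa(\gamma/\tau)\sqrt\tau .
\end{equation}
In particular $\lambda(\tau,0)=\sqrt{\tau/t_*}$. We have $\gamma=\lambda^2\Gamma(\tau/\lambda^2)$, so the bounds on $\Gamma'$ give
\begin{equation}\label{eq:lambdabounds}
(1-R^{-1})(\gamma+\tau)\le\lambda(\tau,\gamma)^2\le(1-R^{-1})(\gamma+R\tau).
\end{equation}
Thus $\lambda$ extends continuously to $[0,\infty)^2$. It is homogeneous of degree $1/2$ and vanishes only at the origin.

\subsection{The rule and its corrector}

Fix $\rho>0$ and write $\kappa=\kappa(\rho)$. We rescale the solution so that $t_\rho$ becomes time one:
\[
\hat s(t)=\kappa s(t/\kappa^2),\qquad \hat v(t,y)=v(t/\kappa^2,y/\kappa),\qquad \hat w(t,y)=\kappa^2w(t/\kappa^2,y/\kappa).
\]
Since $t_\rho<t_*$, the front $\hat s$ is $C^1$ on $[0,1]$. Relations \eqref{eq:rep}--\eqref{eq:vbound} hold for the rescaled functions, now with $\hat s(0)=-\kappa$ and $\hat w(0,y)=(y+\kappa)_+^2-Ry_+^2$. The maximum of $\hat w(1,\cdot)$ equals $\rho$. Define
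\[
\bar y=\kappa\,m(t_\rho),\qquad \beta(z)=\hat s\bigl((1-z)_+\bigr),\quad z\ge0 .
\]
The curve $\beta$ is Lipschitz and nonincreasing, with $\beta(0)<\bar y$ and $\beta=-\kappa$ on $[1,\infty)$.

Given a continuous adapted signal $Y$, the \emph{Stefan rule} $\alpha^Y$ is the following control:
\begin{itemize}
\item when off, switch on as soon as $Y_t\ge\bar y$;
\item when on, switch off as soon as $Y_t\le\beta(\zeta_t/\tau)$.
\end{itemize}
We take the on-periods open on the left and closed on the right. Each completed on-period requires a downcrossing of $[\beta(0),\bar y]$ by $Y$, so the rule is admissible.

Describe the plant by a state $q$, which is either the symbol $\off$ or the scaled clock $z=\zeta/\tau$ of a running plant. If $D\in\{0,1\}$ indicates that service is required, the running cost in $j$ is
\[
k(D,\off)=RD,\qquad k(D,z)=1+RD\one_{\{z<1\}} .
\]
Define the corrector
\begin{equation}\label{eq:H}
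\begin{aligned}
H(y,z)&=\hat w(0,y)-\hat w\bigl((1-z)_+,y\bigr),\\
H(y,\off)&=\hat w(0,y)-\bigl(\hat w(1,y)-\rho\bigr)\one_{\{y>\bar y\}} .
\end{aligned}
\end{equation}
The derivative $H_y$ is continuous; at $\bar y$ this holds because $\hat w(1,\bar y)=\rho$ and $\hat w_y(1,\bar y)=0$. We define $H_{yy}$ and $H_z$ at every point by the formulas in \eqref{eq:w}, with $H_z=0$ in the state $\off$ and for $z\ge1$.

\begin{lemma}\label{lem:H}
The corrector has the following properties.
\begin{enumerate}
\item[(a)] $0\le H\le R+\rho$ and $|H_y|+|H_{yy}|\le Ke^{-y^2/4}$, with $K=K(R,\rho)$.
\item[(b)] $H(y,\off)\le H(y,0)+\rho$, with equality for $y\ge\bar y$.
\item[(c)] $H(y,z)\le H(y,\off)$, with equality for $y\le\beta(z)$.
\item[(d)] In every state $q$,
\[
H_z+\tfrac12H_{yy}+k(\one_{\{y>0\}},q)=\one_{\{y>-\kappa\}}+S(y,q),
\]
where $S(y,z)=\one_{\{y\le\beta(z)\}}$ and $S(y,\off)=(\hat v(1,y)-1)\one_{\{y>\bar y\}}\ge0$.
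\end{enumerate}
\end{lemma}

\begin{proof}
We have $H(y,z)=\int_0^{(1-z)_+}\hat v(t,y)\,dt$, which lies in $[0,R]$ and is nonincreasing in $z$. The difference $H(y,\off)-H(y,0)$ equals $\hat w(1,y)\in[0,\rho]$ for $y\le\bar y$, and it equals $\rho$ for $y\ge\bar y$. For $y\le\beta(z)$, both $H(y,z)$ and $H(y,\off)$ equal $\hat w(0,y)$. This proves (b), (c) and the bounds on $H$.

For $z<1$, \eqref{eq:w} gives $H_z=-\hat v(1-z,y)$ and
\[
\tfrac12H_{yy}(y,z)=\one_{\{y>-\kappa\}}-R\one_{\{y>0\}}-\one_{\{y>\beta(z)\}}+\hat v(1-z,y).
\]
Similarly,
\[
\tfrac12H_{yy}(y,\off)=\one_{\{y>-\kappa\}}-R\one_{\{y>0\}}+(\hat v(1,y)-1)\one_{\{y>\bar y\}} .
\]
For $z\ge1$ we have $H=0$ and $k=1$. Each case gives (d), and $S\ge0$ by Proposition \ref{prop:gamma}.

Finally, $H=0$ for $y\le-\kappa$. For large $y$ we have $|H_{yy}|\le2\sup_{t\le1}(R-\hat v(t,y))$. This is at most $Ke^{-y^2/4}$ by \eqref{eq:rep}, because $\hat s$ and $\hat s'$ are bounded on $[0,1]$. So $H_y$ has a limit as $y\to\infty$, which is zero since $H$ is bounded. Integrating $H_{yy}$ from $+\infty$ completes (a).
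\end{proof}

\subsection{Verification and the Brownian case}

The next estimate is useful whenever the signal is close to $W/\sqrt\tau$ in its local characteristics and its sign nearly indicates the demand.

\begin{proposition}\label{prop:verify}
Let $\gamma=\rho\tau$ with $\rho>0$. Let $Y$ be a continuous semimartingale with
\[
dY_t=\tau^{-1}B_t\,dt+dM_t,\qquad d\langle M\rangle_t=\tau^{-1}A_t\,dt,
\]
where $M$ is a local martingale. Put $\mathcal I=\int_0^T\PP(Y_t>-\kappa)\,dt$, and suppose that
\[
\mathcal E=\E\int_0^T\Bigl(\bigl|\one_\F(X_t)-\one_{\{Y_t>0\}}\bigr|+e^{-Y_t^2/4}\bigl(|A_t-1|+|B_t|\bigr)\Bigr)dt
\]
is finite. Then, with $K=K(R,\rho)$, every control $\alpha$ and its state process $q$ satisfy
\[
j(\alpha)+\tau\,\E\bigl[H(Y_T,q_T)-H(Y_0,\off)\bigr]\ge\mathcal I-K\mathcal E .
\]
For $\alpha=\alpha^Y$ the left side is at most $\mathcal I+K\mathcal E$.
\end{proposition}

\begin{proof}
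We apply It\^o's formula to $\tau H(Y_t,q_t)$ between consecutive switches. This is justified by mollifying $H$, for the following reasons. The derivatives $H_y$, $H_z$ and $H_{yy}$ are bounded, and $H_y$ is continuous. The function $H_z$ is continuous off the line $z=1$, which is visited at most once in each on-period. The function $H_{yy}$ is continuous off this line and finitely many Lipschitz graphs $y=f(z)$. By the occupation times formula for $Y-f(\zeta/\tau)$, the measure $d\langle Y\rangle$ does not charge the times spent on such a graph. The off-periods are treated in the same way, with constant $f$.

Adding the jumps at the switches and using Lemma \ref{lem:H}(d), we get
\begin{multline*}
\int_0^Tk(\one_\F(X_t),q_t)\,dt+\gamma N+\tau H(Y_T,q_T)-\tau H(Y_0,\off)\\
=\int_0^T\bigl(\one_{\{Y_t>-\kappa\}}+S(Y_t,q_t)+e_t\bigr)dt+\Sigma+\tau\int_0^TH_y(Y_t,q_t)\,dM_t .
\end{multline*}
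Here
\[
e_t=k(\one_\F(X_t),q_t)-k(\one_{\{Y_t>0\}},q_t)+\tfrac12(A_t-1)H_{yy}+B_tH_y .
\]
The sum $\Sigma$ has a term $\tau[\rho+H(Y,0)-H(Y,\off)]$ for each start and a term $\tau[H(Y,\off)-H(Y,\zeta/\tau)]$ for each shutdown.

By Lemma \ref{lem:H}(a), $\E\int_0^T|e_t|\,dt\le K\mathcal E$. Also $\E\int_0^TH_y^2A_t\,dt\le K(T+\mathcal E)$, so the stochastic integral has mean zero. By (b)--(d), $S$ and $\Sigma$ are nonnegative for every control. Under $\alpha^Y$ we have $\Sigma=0$, and $S(Y_t,q_t)=0$ except at switching times. Taking expectations proves both claims.
\end{proof}

\begin{theorem}\label{thm:bm}
Let $d=1$, $X=x_0+W$ and $\F=(0,\infty)$. For all $T>0$, $x_0\in\R$, $\tau>0$ and $c\ge0$,
\[
\Bigl|V-C_1\int_0^T\PP\bigl(X_t>-\lambda(\tau,\gamma)\bigr)dt\Bigr|\le C_2\tau+3c .
\]
If $c>0$, the Stefan rule with signal $Y=X/\sqrt\tau$ satisfies $J(\alpha^Y)\le V+C_2\tau+3c$.
\end{theorem}

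\begin{proof}
Let $c>0$. For this signal $\mathcal E=0$ and $\mathcal I=\int_0^T\PP(X_t>-\lambda)\,dt$, in every admissible system. Put $h_0=\tau H(Y_0,\off)$. Since $0\le\tau H\le R\tau+\gamma$, Proposition \ref{prop:verify} gives
\[
\mathcal I+h_0-(R\tau+\gamma)\le U(\tau,\gamma)\le j(\alpha^Y)\le\mathcal I+h_0 .
\]
Thus $|U-\mathcal I|$ and $j(\alpha^Y)-U$ are at most $R\tau+\gamma$, and \eqref{eq:Jj} gives both claims.

For $c=0$ and $0<\eta<\tau$, Lemma \ref{lem:trade} and monotonicity give
\[
U(\tau-\eta,\eta)\le U(\tau,0)\le U(\tau,\eta).
\]
Apply the bound just proved to the outer terms, let $\eta\downarrow0$, and use the continuity of $\lambda$.
\end{proof}

In this case $V-V_0\sim C_1\lambda\sqrt{2T/\pi}$ as $T\to\infty$. No width other than $\lambda$ can therefore give an error that is bounded in $T$.

\section{Asymptotics of the Value Function}

We return to the general setting of Section 2 and write $\eps=\sqrt\tau\le1$. The distance to a Lipschitz boundary is too rough for It\^o's formula, so we build the signal from a probability of violation.

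Extend $a$ constantly in time outside $[0,T]$, and let $a_\eps$ be its mollification in $(t,x)$ at scale $\sqrt\eps$. It has the same ellipticity bounds as $a$, and
\begin{equation}\label{eq:aeps}
\eps|\nabla a_\eps|+\eps^2|\nabla^2a_\eps|+\eps^2|\partial_ta_\eps|\le K\sqrt\eps .
\end{equation}
For almost every $t$, $a_\eps(t,\cdot)\to a(t,\cdot)$ locally uniformly. This follows from Lebesgue's differentiation theorem at countably many $x$ and the Lipschitz bound in $x$. With $G$ a standard Gaussian vector, define
\begin{equation}\label{eq:signal}
\begin{gathered}
\psi_\eps(t,x)=\PP\bigl(x+\eps\,a_\eps(t,x)^{1/2}G\in\F\bigr),\\
y_\eps=\Phi^{-1}(\psi_\eps),\qquad Y^\eps_t=y_\eps(t,X_t).
\end{gathered}
\end{equation}
Thus $\psi_\eps\in(0,1)$ is a driftless Gaussian forecast of the need for service one warm-up period ahead. If $a$ is constant, then $a_\eps=a$.

We first compute expectations of functions concentrated near $\partial\F$.

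\begin{lemma}\label{lem:layer}
Let $f_\eps$ be Borel functions with
\begin{equation}\label{eq:dom}
|f_\eps(t,x)|\le K(1+|x|)\exp\bigl(-\delta_0\dist(x,\partial\F)^2/\eps^2\bigr)
\end{equation}
for some $\delta_0>0$. Suppose that $f_\eps(t,x+\eps\xi)\to f(t,x,\xi\cdot n(x))$ for almost every $t$, $\nu$-almost every $x$ and almost every $\xi\in\R^d$. Then
\[
\frac1\eps\,\E\int_0^Tf_\eps(t,X_t)\,dt\longrightarrow\int_0^T\!\!\int_{\partial\F}p(t,x)\int_\R f(t,x,u)\,du\,\nu(dx)\,dt .
\]
\end{lemma}

\begin{proof}
Put
\[
\chi(\xi)=e^{-\delta_0|\xi|^2/2},\qquad Z_\eps(x')=\eps^{1-d}\int\chi\Bigl(\frac{x'-x}\eps\Bigr)\nu(dx).
\]
Restrict the integral to the $\eps$-ball around a boundary point nearest to $x'$. By \eqref{eq:area}, this gives $Z_\eps(x')\ge\delta\exp(-\delta_0\dist(x',\partial\F)^2/\eps^2)$. Fubini's theorem and a change of variables give
\begin{equation}\label{eq:fubini}
\frac1\eps\E f_\eps(t,X_t)=\int_{\partial\F}\int_{\R^d}\chi(\xi)\,\frac{f_\eps\,p}{Z_\eps}(t,x+\eps\xi)\,d\xi\,\nu(dx).
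\end{equation}
By \eqref{eq:dom} and \eqref{eq:density}, the integrand is bounded in absolute value by
\[
K\chi(\xi)\,t^{-d/2}e^{-\delta|x+\eps\xi-\theta_t|^2/t},
\]
where the linear factor has been absorbed by decreasing $\delta$. By \eqref{eq:shell}, the expression \eqref{eq:fubini} is therefore bounded by $Kt^{-1/2}$, uniformly in $\eps$. It suffices to find its limit for almost every fixed $t$. For fixed $t$ the integrand is bounded by a multiple of $\chi(\xi)e^{|\xi|-|x|}$, which is integrable by \eqref{eq:area}. So we may pass to the limit pointwise.

We use De Giorgi's blow-up theorem \cite[Theorem 15.5]{maggi}. At $\nu$-almost every $x$, the sets $(\F-x)/\eps$ converge locally in measure to $\{\xi\cdot n>0\}$, and their surface measures converge vaguely to Lebesgue measure on $n^\perp$. By \eqref{eq:area}, these measures give mass at most $K(1+r)^d$ to balls of radius $r$. Hence
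\[
Z_\eps(x+\eps\xi)\longrightarrow\int_{n^\perp}\chi(\xi-\eta)\,d\eta=:\chi_1(\xi\cdot n).
\]
The inner integral in \eqref{eq:fubini} thus tends to
\[
p(t,x)\int_{\R^d}\frac{\chi(\xi)}{\chi_1(\xi\cdot n)}f(t,x,\xi\cdot n)\,d\xi=p(t,x)\int_\R f(t,x,u)\,du .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:signal}
For the signal \eqref{eq:signal}, the error in Proposition \ref{prop:verify} satisfies $\mathcal E=o(\eps)$. For every fixed $\ell>0$,
\[
\int_0^T\PP(Y^\eps_t>-\ell)\,dt=U_0+\ell\eps\,\Per+o(\eps).
\]
\end{lemma}

\begin{proof}
The function $y_\eps$ is smooth. By It\^o's formula, $A_t$ and $B_t$ are the values at $(t,X_t)$ of
\[
A_\eps=\eps^2\nabla y_\eps\cdot a\nabla y_\eps,\qquad
B_\eps=\eps^2\bigl(\partial_ty_\eps+b\cdot\nabla y_\eps+\tfrac12\operatorname{tr}(a\nabla^2y_\eps)\bigr).
\]
We apply Lemma \ref{lem:layer} to
\[
f^1_\eps=|\one_\F-\one_{\{y_\eps>0\}}|+e^{-y_\eps^2/4}\bigl(|A_\eps-1|+|B_\eps|\bigr),\qquad
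f^2_\eps=\one_{\{-\ell<y_\eps\le0\}} .
\]

We first check the bound \eqref{eq:dom}. For a Borel set $E$, let $P_E(\xi,Q)=\PP(\xi+Q^{1/2}G\in E)$, where $Q$ obeys the ellipticity bounds. Then
\begin{equation}\label{eq:PE}
\psi_\eps(t,x+\eps\xi)=P_{(\F-x)/\eps}\bigl(\xi,a_\eps(t,x+\eps\xi)\bigr).
\end{equation}
A derivative of $P_E$ of order one or two in $(\xi,Q)$ has the form $\E[\one_E(\xi+Q^{1/2}G)\,\Pi(G)]$. Here $\Pi$ is a polynomial of degree at most four with bounded coefficients, and $\E\Pi(G)=0$. H\"older's inequality, applied to $E$ and to its complement, bounds this derivative by $K\min(P_E,1-P_E)^{11/12}$. Put
\[
\bar\psi=\min(\psi_\eps,1-\psi_\eps)=\Phi(-|y_\eps|).
\]
The chain rule and \eqref{eq:aeps} give
\[
\eps|\nabla\psi_\eps|+\eps^2|\nabla^2\psi_\eps|+\eps^2|\partial_t\psi_\eps|\le K\bar\psi^{11/12}.
\]
The first derivatives of $y_\eps$ are those of $\psi_\eps$ divided by $\varphi(y_\eps)$, and
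\[
\nabla^2y_\eps=\frac{\nabla^2\psi_\eps}{\varphi(y_\eps)}+y_\eps\nabla y_\eps\otimes\nabla y_\eps .
\]
The usual Gaussian tail estimates give
\[
\bar\psi\le K\varphi(y_\eps),\qquad |y_\eps|\le K\bar\psi^{-1/12},\qquad e^{-y_\eps^2/4}\le K\bar\psi^{1/3}.
\]
It follows that $|A_\eps-1|+|B_\eps|\le K(1+|x|)\bar\psi^{-1/4}$, and hence
\[
f^1_\eps+f^2_\eps\le2|\one_\F-\psi_\eps|+K(1+|x|)\bar\psi^{1/12}.
\]
The function $\one_\F$ is constant on the open ball of radius $\dist(x,\partial\F)$ around $x$. Therefore
\[
\bar\psi\le|\one_\F-\psi_\eps|\le K\exp\bigl(-\delta\dist(x,\partial\F)^2/\eps^2\bigr),
\]
which proves \eqref{eq:dom}.

For the limits, fix a time $t$ at which $a_\eps(t,\cdot)$ converges as above, and a point $x\in\partial\F$ at which the blow-up theorem holds. Then $P_{(\F-x)/\eps}(\xi,Q)$ converges to $\Phi\bigl(\xi\cdot n/(n\cdot Qn)^{1/2}\bigr)$, locally uniformly and together with its derivatives. By \eqref{eq:aeps}, the terms in which $a_\eps$ is differentiated in \eqref{eq:PE} vanish in the limit. At the point $(t,x+\eps\xi)$ we thus have
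\[
y_\eps\to\frac{\xi\cdot n}{\sigma_n},\qquad \eps\nabla y_\eps\to\frac n{\sigma_n},\qquad \eps^2\nabla^2y_\eps\to0,\qquad \eps^2\partial_ty_\eps\to0 .
\]
Hence $A_\eps\to1$ and $B_\eps\to0$. By Rademacher's theorem we may also assume that $\partial\F$ is differentiable at $x$, so that $\one_\F(x+\eps\xi)\to\one_{\{\xi\cdot n>0\}}$ whenever $\xi\cdot n\ne0$. For almost every $\xi$ we conclude that $f^1_\eps\to0$ and $f^2_\eps\to\one_{\{-\ell\sigma_n<\xi\cdot n<0\}}$.

Lemma \ref{lem:layer} now gives $\mathcal E=o(\eps)$ and $\E\int_0^Tf^2_\eps(t,X_t)\,dt=\ell\eps\Per+o(\eps)$. The last claim follows from $|\one_{\{y_\eps>-\ell\}}-\one_\F-f^2_\eps|\le f^1_\eps$.
\end{proof}

\begin{theorem}\label{thm:main}
Under the assumptions of Section 2, let $\tau>0$ and $c\ge0$ tend to zero, with all other data fixed. Then
\[
V=V_0+C_1\,\lambda(\tau,2c/C_1)\,\Per+o\bigl(\sqrt{\tau+c}\bigr),
\]
where $\lambda$ is defined by \eqref{eq:lambda}. In particular, if $c=o(\tau)$, then
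\[
\frac{V-V_0}{\sqrt\tau}\longrightarrow\frac{C_1\Per}{\sqrt{t_*}} .
\]
If $\rho=2c/(C_1\tau)$ is fixed and positive, the Stefan rule with the signal \eqref{eq:signal} has cost $V+o(\sqrt\tau)$.
\end{theorem}

\begin{proof}
We first keep $\rho>0$ fixed. Since $H$ is bounded, Proposition \ref{prop:verify} and Lemma \ref{lem:signal} give the upper bound
\[
j(\alpha^{Y^\eps})\le U_0+\kappa(\rho)\eps\,\Per+o(\eps).
\]
They also give the lower bound
\[
j(\alpha)\ge U_0+\kappa(\rho)\eps\,\Per-o(\eps)
\]
for every admissible system. The remainder does not depend on the system, because $\mathcal I$ and $\mathcal E$ depend only on the law of $X$. Together with \eqref{eq:Jj}, this proves the last assertion. It also shows that
\begin{equation}\label{eq:rays}
\lim_{h\downarrow0}\frac{U(h\tau_0,h\gamma_0)-U_0}{\sqrt h}=\lambda(\tau_0,\gamma_0)\,\Per\qquad\text{for all }\tau_0,\gamma_0>0 .
\end{equation}

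Now let $(\tau,\gamma)\to0$ along any sequence, and put $h=\tau+\gamma$. After passing to a subsequence, $(\tau,\gamma)/h\to(\omega,1-\omega)$ for some $\omega\in[0,1]$. Fix a small $\eta>0$. By monotonicity, eventually
\[
U(\tau,\gamma)\le U\bigl(h(\omega+\eta),h(1-\omega+\eta)\bigr).
\]
In the other direction, eventually
\[
U(\tau,\gamma)\ge
\begin{cases}
U\bigl(h(\omega-\eta),h(1-\omega-\eta)\bigr),&0<\omega<1,\\
U\bigl(h(1-2\eta),h\eta\bigr),&\omega=1,\\
U\bigl(h\eta,h(1-2R\eta)\bigr),&\omega=0.
\end{cases}
\]
The first line follows from monotonicity. The second and third also use the first and second inequality of Lemma \ref{lem:trade}, respectively, with $h\eta$ in place of $\eta$. Apply \eqref{eq:rays} to these bounds and let $\eta\downarrow0$. Since $\lambda$ is continuous on $[0,\infty)^2$, both $(U(\tau,\gamma)-U_0)/\sqrt h$ and $\lambda(\tau,\gamma)\Per/\sqrt h$ tend to $\lambda(\omega,1-\omega)\Per$. The expansion follows from \eqref{eq:Jj}.
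\end{proof}

We do not construct an optimal control for $c=0$. In that case the Stefan rule built from a small auxiliary $\rho>0$ costs at most $V_0+C_1\kappa(\rho)\sqrt\tau\,\Per+o(\sqrt\tau)$, and $\kappa(\rho)\to\kappa(0)$ as $\rho\downarrow0$.

\section{Explicit Bounds and Examples}

We first estimate the constant $\kappa$ without solving the free boundary problem. We then specialize to the weather model of \cite{btw}, and finally compare with a warm-up that cannot be aborted. In this section $G$ is a scalar standard normal variable.

\subsection{Gaussian bounds for the width}

\begin{proposition}\label{prop:bounds}
Let $x_R=\Phi^{-1}(1-1/R)$. For every $\rho\ge0$,
\[
R\,\varphi(x_R)\le\kappa(\rho)\le\inf_{x\in\R}\Bigl\{x+\bigl(\rho+R\,\E[(G-x)_+^2]\bigr)^{1/2}\Bigr\}.
\]
As $R\to\infty$, $\kappa(0)=x_R+O(1/x_R)\sim\sqrt{2\log R}$. As $R\downarrow1$, $\kappa(0)\sim\sqrt{R-1}$.
\end{proposition}

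\begin{proof}
By continuity, it suffices to prove the inequalities for $\rho>0$. By \eqref{eq:w} and \eqref{eq:vbound},
\[
\rho\ge\hat w(1,y)\ge\hat w(0,y)-R\int_0^1\Phi(y/\sqrt t)\,dt=(y+\kappa)_+^2-R\,\E[(y+G)_+^2].
\]
Taking $y=-x$ gives the upper bound.

Integrating \eqref{eq:rep} in $y$ gives $\hat s(1)+\kappa=\int_\R(R\Phi(y)-\hat v(1,y))\,dy$, and the integrand is nonnegative. The equation $\hat w_y(1,\bar y)=0$ says that $\int_{-\infty}^{\bar y}\hat v(1,y)\,dy=\bar y-\hat s(1)$. Restricting the first integral to $y\le\bar y$, we obtain
\[
\kappa\ge-\bar y+R\,\E(G+\bar y)_+\ge\inf_x\bigl\{x+R\,\E(G-x)_+\bigr\}=R\varphi(x_R).
\]

For large $R$, Gaussian tail estimates give $R\varphi(x_R)\ge x_R$ and $R\,\E[(G-x_R)_+^2]=O(x_R^{-2})$. For $R\downarrow1$, use \eqref{eq:lambdabounds}.
\end{proof}

The lower bound is the classical cost of a newsvendor facing standard Gaussian demand, with overage cost $1$ and underage cost $R-1$.

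\subsection{The forecast-tracking model}

In \cite{btw}, temperature and humidity follow an Ornstein--Uhlenbeck process around a forecast. The matrix $\sigma$ is constant and lower triangular, and $\F$ is the complement of a closed rectangle. For a fixed initial state, our assumptions hold if $\sigma$ is invertible and the forecast has a bounded derivative. The weight $\sigma_n$ equals $|\sigma_{11}|$ on the two temperature limits and $(\sigma_{21}^2+\sigma_{22}^2)^{1/2}$ on the two humidity limits. The corners do not contribute to the leading term. The forecast and the rates of mean reversion enter it only through $p$, and the Stefan rule does not use them at all.

The costs in \cite{btw} are $C_1=20$, $C_2=2000$ and $c=5$, with $\tau=1$. Thus $R=100$ and $\rho=1/2$. Proposition \ref{prop:bounds}, with $x=2.1$ and $x=1.9$ respectively, gives
\[
2.66<\kappa(0)<2.76,\qquad 2.66<\kappa(1/2)<3.03 .
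\]
For short warm-ups at these cost ratios, the frictions therefore cost as much as moving each comfort limit inwards by between $2.66$ and $3.03$ times $\sigma_n\sqrt\tau$. This is an asymptotic statement about continuous-time decisions. It gives no error bound for the hourly decisions used in the experiments of \cite{btw}.

\subsection{Warm-ups that cannot be aborted}

Let $V^\circ$ be the infimum of $J$ over admissible systems that never switch off while $0<\zeta<\tau$. This is the counterpart of an execution delay. For $\ell>0$ put
\[
w^\ell(t,y)=\E\bigl[(y+\sqrt t\,G+\ell)_+^2-R(y+\sqrt t\,G)_+^2\bigr]-t .
\]

\begin{proposition}\label{prop:commit}
Fix $\rho>0$. There is a unique $\kappa^\circ>0$ with $\max_yw^{\kappa^\circ}(1,y)=\rho$, and $\kappa^\circ>\kappa(\rho)$. Under the assumptions of Section 2, as $\tau\to0$ with $2c=\rho C_1\tau$,
\[
V^\circ=V_0+C_1\kappa^\circ\sqrt\tau\,\Per+o(\sqrt\tau).
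\]
\end{proposition}

\begin{proof}
We have
\[
\tfrac12w^\ell_{yy}=\Phi\bigl((y+\ell)/\sqrt t\bigr)-R\Phi(y/\sqrt t),\qquad w^\ell_t=\tfrac12w^\ell_{yy}-1\in[-R-1,0].
\]
The ratio $\Phi(y+\ell)/\Phi(y)$ decreases strictly from $\infty$ to $1$. So $w^\ell_y(1,\cdot)$ first increases from $0$ and then decreases to $-\infty$. Hence $w^\ell(1,\cdot)$ has a unique maximizer and is concave to the right of it. As a function of $\ell$, the maximum is convex, strictly increasing and unbounded.

For $\ell=\kappa(\rho)$, the difference $\hat w-w^\ell$ is bounded on $[0,1]\times\R$ and vanishes at $t=0$. By \eqref{eq:w} it solves the heat equation with source $\one_{\{y\le\hat s(t)\}}$, so it is strictly positive at $t=1$. Thus $\max_yw^{\kappa(\rho)}(1,y)<\rho$. This proves the claims about $\kappa^\circ$.

Write $w^\circ=w^{\kappa^\circ}$, and let $y^\circ$ maximize $w^\circ(1,\cdot)$. Define $H$ by \eqref{eq:H}, with $w^\circ$ and $y^\circ$ in place of $\hat w$ and $\bar y$. The formulas above show that $H$ is bounded and that $|H_{yy}|\le Ke^{-y^2/4}$. The same bound for $H_y$ follows by integration from $\pm\infty$. Property (b) of Lemma \ref{lem:H} holds as before. The identity (d) holds with $\kappa^\circ$ in place of $\kappa$ and
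\[
S(y,z)=\one_{\{z\ge1,\ y\le-\kappa^\circ\}},\qquad S(y,\off)=-\tfrac12w^\circ_{yy}(1,y)\one_{\{y>y^\circ\}}\ge0 .
\]

Property (c) is now needed only for $z\ge1$. There it reads $H(y,\off)\ge0$, with equality for $y\le-\kappa^\circ$. To check it, note that $w^\circ(0,y^\circ)\ge w^\circ(1,y^\circ)=\rho>0$. The function $w^\circ(0,\cdot)$ vanishes to the left of $-\kappa^\circ$, and its positivity set is an interval starting there. So $y^\circ>-\kappa^\circ$, and $H(y,\off)=w^\circ(0,y)\ge0$ for $y\le y^\circ$, with equality for $y\le-\kappa^\circ$. For $y>y^\circ$ we have $H(y,\off)=H(y,0)+\rho>0$.

The proof of Proposition \ref{prop:verify} therefore applies to the restricted controls. Its upper bound holds for the rule that starts when $Y\ge y^\circ$ and stops at the first time with $\zeta\ge\tau$ and $Y\le-\kappa^\circ$. Lemma \ref{lem:signal} with $\ell=\kappa^\circ$, together with \eqref{eq:Jj}, gives the expansion.
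\end{proof}

\section{Conclusion}

For a uniformly elliptic environment and a uniformly Lipschitz service region, a short warm-up and a small switching cost act to leading order like a thin enlargement of that region. The environment and the geometry enter the additional cost only through a weighted perimeter. The width of the enlargement comes from one solution of the supercooled Stefan problem, whose lifetime covers all ratios of switching cost to delay. Its initial time corresponds to a pure switching cost, and its blow-up time to a pure warm-up.

When $c/\tau$ is fixed and positive, the freezing front read backwards is an asymptotically optimal curve for aborting a warm-up. The right to abort is then worth an amount of order $\sqrt\tau$, the same order as the whole additional cost.

\appendix

\section{Proof of Proposition \ref{prop:local}}\label{app}

A classical solution, extended by zero, is continuous across the front, and $v_y$ jumps there by $2s'$. It therefore solves $v_t-\frac12v_{yy}=-s'(t)\delta_{s(t)}$ in the sense of distributions, where $\delta_{s(t)}$ is the Dirac mass. Being bounded, it is given by \eqref{eq:rep}.

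Conversely, let $r$ be continuous, put $s(t)=-1+\int_0^tr$, and define $v$ by \eqref{eq:rep}. Then $v$ is continuous for $t>0$ and solves the heat equation off the front. The jump relation for the single-layer heat potential \cite[Chapter 8]{friedman} gives
\[
v_y(t,s(t)\pm)=\mathcal T[r](t)\pm r(t),
\]
where
\[
\mathcal T[r](t)=R\,g(t,s(t))+\int_0^t\frac{\bar r\,e^{-\bar r^2(t-u)/2}}{\sqrt{2\pi(t-u)}}\,r(u)\,du,
\qquad \bar r=\frac{s(t)-s(u)}{t-u}.
\]
A classical solution thus satisfies $r=\mathcal T[r]$. If this equation holds, then to the left of the front $v$ has zero initial and Neumann data and tends to zero at $-\infty$. It vanishes there by the maximum principle and Hopf's lemma, applied in the variable $y-s(t)$. Hence $v(t,s(t))=0$ and $v_y(t,s(t)+)=2r(t)$. So \eqref{eq:stefan} is equivalent to $r=\mathcal T[r]$.

Suppose that $r$ solves this equation on $[0,t_0]$, with $|r|\le L$, $L\ge1$ and $t_0\le t_1$. We allow $t_0=0$, with $r(0)=0$. Consider continuous extensions of $r$ to $[0,t_0+h]$ that are bounded by $L'\ge L$, where $L'h\le1/4$. For $t\le1/(4L)$ we have $s(t)\le-1/2$, and the other times are bounded away from zero. Hence $g(t,s(t))$ and $g_y(t,s(t))$ are bounded in terms of $L$ alone. For $t\in[t_0,t_0+h]$,
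\[
|\bar r|\le L+L'\min\Bigl(1,\frac h{t-u}\Bigr),\qquad
\int_0^t\min\Bigl(1,\frac h{t-u}\Bigr)\frac{du}{\sqrt{t-u}}\le4\sqrt h .
\]
If two extensions are at uniform distance $\Delta$, their averages $\bar r$ differ by at most $\Delta\min(1,h/(t-u))$. The map $x\mapsto xe^{-x^2(t-u)/2}$ is $1$-Lipschitz. On $[t_0,t_0+h]$ we therefore have, with $K=K(R,L,t_1)$,
\[
|\mathcal T[r]|\le K\bigl(1+L'^2\sqrt h\bigr),\qquad
|\mathcal T[r_1]-\mathcal T[r_2]|\le KL'\sqrt h\,\|r_1-r_2\|_\infty .
\]
For any $L'\ge\max(L,2K)$ and sufficiently small $h$, the map $\mathcal T$ is thus a contraction of this set of extensions into itself. This gives local existence and uniqueness. The step $h$ can be chosen to depend only on $R$, $L$ and $t_1$. A solution whose speed is bounded on a finite interval therefore extends beyond that interval. \qed

\end{document}
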